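# Global stability and exact sampling limit of a flatness-based saturated quadcopter controller with scalar gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flat coordinates, the translational model of a quadcopter is a double integrator with a nonconvex input set. Do, Blanchini and Prodan scale a linear feedback back onto a convex part of this set and prove stability on an ellipsoid. We show that the same controller is globally asymptotically stable whenever its position and velocity gains are positive scalars $k_1,k_2$, as they are in those authors' tests. This holds for every compact star-shaped constraint set with a Lipschitz gauge, including the entire nonconvex input set at constant yaw. If the input is held over periods of length $h$, global asymptotic stability holds exactly when $k_1h\le k_2<2/h$. In continuous time with a first-order actuator lag $\tau$, it holds if $k_1\tau<k_2<1/\tau$. Finally, for every solution of the design inequality with a nonscalar position gain, some convex constraint set produces unbounded trajectories.

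**Index Terms.** Quadcopter, differential flatness, direction-preserving saturation, global stability, sampled-data control.

## I. Introduction

The position loop of a multicopter has to respect limits on thrust and tilt. Differential flatness makes this loop linear, but turns the limits into an input set that is asymmetric, nonconvex and coupled across the axes.

A cheap way to respect such a set is to shorten the command without changing its direction, a device long used in process control [2]. Do, Blanchini and Prodan [1, Proposition 4] apply it on a convex subset of the quadcopter's inputs. They prove constraint satisfaction everywhere and exponential stability on an invariant ellipsoid. Later work detects domains of attraction with non-quadratic control Lyapunov functions [3], or turns to explicit predictive control [4].

Global guarantees are known for other feedback laws, such as nested saturations [5]. Recent quadrotor designs have globally stable position loops and also treat the attitude dynamics [6], [7], but confine the feedback acceleration to a box. For a double integrator under saturated linear feedback, global stability classically follows from a quadratic-plus-integral Lyapunov function [8]. The scalar discrete-time case, including its periodic solutions, is analyzed in [9]. The classical argument needs the saturation to have a potential. Direction-preserving scaling onto the quadcopter's input set has none, and can do net work around a closed path.

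We show that this work is controlled by the decay of the angular momentum about the target. For the translational model, we:

- enlarge the domain of attraction in [1] from an ellipsoid to $\mathbb R^6$ for all positive scalar gains, without changing the controller, and find the sharp order of the time needed to reach the ellipsoid;
- remove the convexity assumption, so that every admissible thrust and tilt can be used at constant yaw;
- give, for these gains, a necessary and sufficient condition for global stability under periodic sampling, and a sufficient one under actuator lag;
- prove that a scalar position gain is necessary for a global guarantee over all convex constraint sets.

To our knowledge, these are the first global results for this controller. Section II describes the model and the basic inequality. Section III contains the stability analysis. Section IV evaluates the results at the tuning of [1], and Section V concludes.

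*Notations:* $\|\cdot\|$ is the Euclidean norm, $\times$ is the cross product, $I$ is the identity and $e_3=[0,0,1]^\top$. We write $\mathcal B_P(\varepsilon)=\{\xi:\xi^\top P\xi\le\varepsilon\}$. A matrix is *scalar* if it is a multiple of $I$. GAS means that the origin is globally asymptotically stable. The letter $C$ denotes positive constants that do not depend on the initial state.

## II. Model and preliminary tools

### A. The quadcopter in flat coordinates

As in [1], the position $p\in\mathbb R^3$ obeys

$$
\ddot p=T\begin{bmatrix}\cos\phi\sin\theta\cos\psi+\sin\phi\sin\psi\\ \cos\phi\sin\theta\sin\psi-\sin\phi\cos\psi\\ \cos\phi\cos\theta\end{bmatrix}-ge_3. \tag{1}
$$

The yaw $\psi$ is known. The inputs satisfy $0\le T\le T_{\max}$, $|\phi|\le\phi_{\max}$ and $|\theta|\le\theta_{\max}$, with $T_{\max}>g$ and $\phi_{\max},\theta_{\max}\in(0,\pi/2)$.

Let $\mathcal V_\psi$ be the set of accelerations that these inputs produce. Taking the acceleration $v$ as the new input, with $q=\dot p$ and $\xi=(p,q)$, gives

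$$
\dot\xi=A\xi+Bv,\qquad A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}. \tag{2}
$$

The design in [1] uses the convex, yaw-independent subset

$$
\mathcal V_c=\Big\{v:\ \|v+ge_3\|\le T_{\max},\ \ \sqrt{v_1^2+v_2^2}\le(v_3+g)\tan\epsilon_{\max}\Big\},
$$

where $\epsilon_{\max}=\min\{\phi_{\max},\theta_{\max}\}$.

### B. Gauge description of the input constraints

Call $\mathcal S\subset\mathbb R^3$ *admissible* if $\mathcal S=\{v:N(v)\le1\}$, where the gauge $N$ is positively homogeneous of degree one and, for some $r,R>0$,

$$
N(v)\ge\|v\|/R,\qquad |N(v)-N(v')|\le\|v-v'\|/r. \tag{3}
$$

Put $\kappa=R/r$. A compact convex set lying between the centered balls of radii $r$ and $R$ satisfies (3). In particular, $\mathcal V_c$ is admissible.

**Proposition 1.** For fixed $\psi$, let $\tilde v_1=v_1\cos\psi+v_2\sin\psi$ and $\tilde v_2=v_1\sin\psi-v_2\cos\psi$. The set $\mathcal V_\psi$ is admissible, with

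$$
N(v)=\max\left\{\frac{gv_3+\sqrt{g^2v_3^2+(T_{\max}^2-g^2)\|v\|^2}}{T_{\max}^2-g^2},\ \frac{\chi(v)-v_3}{g}\right\}, \tag{4}
$$

$$
\chi(v)=\sqrt{\max\{\tilde v_1^2\cot^2\theta_{\max},\ \tilde v_2^2\cot^2\phi_{\max}-\tilde v_1^2\}}.
$$

The gauge of $\mathcal V_c$ is (4) with $\chi(v)=\cot\epsilon_{\max}\sqrt{v_1^2+v_2^2}$.

*Proof.* The first entry of (4) is the gauge of the ball $\|v+ge_3\|\le T_{\max}$, which has the origin in its interior. By (1),

$$
(\tilde v_1,\tilde v_2,v_3+g)=T(\cos\phi\sin\theta,\ \sin\phi,\ \cos\phi\cos\theta).
$$

The angle bounds are therefore equivalent to $v_3+g\ge|\tilde v_1|\cot\theta_{\max}$ and $\tilde v_1^2+(v_3+g)^2\ge\tilde v_2^2\cot^2\phi_{\max}$. Together these read $v_3+g\ge\chi(v)$, which proves (4).

The maximum defining $\chi$ is positive when $(\tilde v_1,\tilde v_2)\ne0$. Thus $\chi$ is Lipschitz on the unit circle, and globally Lipschitz by homogeneity. Condition (3) follows. The formula for $\mathcal V_c$ follows from its definition. ∎

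For an admissible set, define

$$
\operatorname{sat}(s)=\lambda(s)s,\qquad\lambda(s)=1/\max\{1,N(s)\}.
$$

On $\mathcal V_c$ this is the saturation of [1]. It is locally Lipschitz, takes values in $\mathcal S$, and satisfies

$$
\min\{\|s\|,r\}\le\|\operatorname{sat}(s)\|\le\min\{\|s\|,R\}. \tag{5}
$$

In particular, $\|\operatorname{sat}(s)\|<r$ implies $\operatorname{sat}(s)=s$. All closed loops below have unique solutions for all positive times.

### C. Lyapunov-based tools

The controller of [1] is

$$
v=\operatorname{sat}(-\gamma B^\top P\xi), \tag{6}
$$

where $\gamma\ge1$ and, for some $\alpha>0$,

$$
P\succ0,\qquad A^\top P+PA-2PBB^\top P\preceq-\alpha P. \tag{7}
$$

Let $\varepsilon$ be the largest number such that $\|B^\top P\xi\|\le r$ on $\mathcal B_P(\varepsilon)$. On this ellipsoid $\gamma\lambda\ge1$, so (7) gives

$$
\tfrac{d}{dt}\xi^\top P\xi\le-\alpha\,\xi^\top P\xi. \tag{8}
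$$

This is the stability result of [1], and the argument applies to every admissible set. Both matrices used in the tests of [1] belong to the family

$$
P_\alpha=\begin{bmatrix}\frac{\alpha^3}{2}I&\frac{\alpha^2}{2}I\\[2pt] \frac{\alpha^2}{2}I&\alpha I\end{bmatrix},
$$

which solves (7) with equality and has $\varepsilon=r^2/\alpha$.

To work outside the ellipsoid, we use

$$
\Phi(s)=s^\top v-\tfrac12\|v\|^2,\qquad v=\operatorname{sat}(s).
$$

It satisfies $\frac12\|v\|^2\le\frac12s^\top v\le\Phi(s)\le\frac12\|s\|^2$. By (5), it is positive definite and radially unbounded.

**Proposition 2.** Let $\mathcal S$ be admissible, $v=\operatorname{sat}(s)$ and $v'=\operatorname{sat}(s')$. Then

$$
\Phi(s')-\Phi(s)\le v'^\top(s'-s)-\tfrac12\|v'-v\|^2+\kappa\lambda(s')\|s\times s'\|. \tag{9}
$$

Along a $C^1$ curve $s(t)$, almost everywhere,

$$
\tfrac{d}{dt}\Phi(s)\le v^\top\dot s+\kappa\lambda(s)\|s\times\dot s\|. \tag{10}
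$$

*Proof.* Expanding both sides verifies the identity

$$
\Phi(s')-\Phi(s)=v'^\top(s'-s)-\tfrac12\|v'-v\|^2+(s-v)^\top(v'-v).
$$

The last term vanishes if $N(s)\le1$. Otherwise, put $e=s/\|s\|$, so that $v=e/N(e)$, and write $v'=\beta e+n$ with $n\perp e$. The last term is then $\|s-v\|(\beta-1/N(e))$, which is negative if $\beta\le0$.

If $\beta>0$, (3) gives $\beta N(e)\le N(v')+\|n\|/r\le1+\|n\|/r$. Hence $\beta-1/N(e)\le\kappa\|n\|$, and the term is at most $\kappa\|s\|\|n\|=\kappa\|s\times v'\|$. This proves (9).

For (10), note that $\Phi(s(t))$ is locally Lipschitz. Take $s'=s(t+\delta)$ in (9), divide by $\delta$, and let $\delta\downarrow0$. ∎

Without its last term, (9) is the familiar inequality for a convex potential with 1-Lipschitz gradient. The last term bounds the error caused by the missing potential.

## III. Global analysis of the saturated controller

In Sections III-A and III-B, the gains are scalar:

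$$
v=\operatorname{sat}(s),\qquad s=-k_1p-k_2q,\qquad k_1,k_2>0. \tag{11}
$$

For $P=P_\alpha$, controller (6) has this form with $k_1=\gamma\alpha^2/2$ and $k_2=\gamma\alpha$.

### A. Characterization of the domain of attraction

**Proposition 3.** Let $\mathcal S$ be any admissible set and $k_1,k_2>0$. The loop (2), (11) has the following properties.

1. The input stays in $\mathcal S$, and the function
$$
W(\xi)=\Phi(s)+\frac{k_1}{2}\|q\|^2+\frac{\kappa k_1^2}{k_2}\|p\times q\| \tag{12}
$$
satisfies $\dot W\le-k_2\|v\|^2$ almost everywhere. Its sublevel sets are compact and invariant.
2. The loop is GAS.
3. Suppose that (11) comes from (6)–(7) with $\gamma\ge1$. Then each solution enters $\mathcal B_P(\varepsilon)$ by time $C\|\xi(0)\|^2$ and obeys (8) afterwards. The quadratic order is sharp as $\|\xi(0)\|\to\infty$.

*Proof.* *Invariance.* Along solutions,

$$
\dot s=-k_1q-k_2v,\qquad s\times\dot s=k_1^2\,p\times q,\qquad \tfrac{d}{dt}(p\times q)=-k_2\lambda\,p\times q.
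$$

Write $m=\|p\times q\|$, so that $\dot m=-k_2\lambda m$. By (10),

$$
\dot W\le v^\top(-k_1q-k_2v)+\kappa k_1^2\lambda m+k_1q^\top v-\kappa k_1^2\lambda m=-k_2\|v\|^2.
$$

The function $W$ is continuous, positive definite and radially unbounded. This proves item 1 and Lyapunov stability. It also gives

$$
\int_0^\infty\|v\|^2dt\le W(\xi(0))/k_2\le C\|\xi(0)\|^2. \tag{13}
$$

*Convergence.* Put $D(t)=\big(\int_t^{t+1}\|v\|^2\big)^{1/2}$ and suppose that $\sqrt3D(t)<r$. There are times $t_1\in[t,t+\frac13]$ and $t_2\in[t+\frac23,t+1]$ with $\|v(t_i)\|\le\sqrt3D(t)$. At these times $s=v$, by (5).

Throughout $[t,t+1]$ we have $\|q-q(t)\|\le D(t)$. Integrating $\dot s$ therefore yields

$$
\|s(t_2)-s(t_1)+k_1(t_2-t_1)q(t)\|\le(k_1+k_2)D(t).
$$

Hence $\|q(t)\|\le CD(t)$. Integrating over $[t,t_1]$ then gives $\|s(t)\|\le CD(t)$, so

$$
\|\xi(t)\|\le CD(t). \tag{14}
$$

By (13), $D(t)\to0$. This proves item 2.

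*Entry time.* By (14), there is a fixed $\delta>0$ such that $D(j)<\delta$ implies $\xi(j)\in\mathcal B_P(\varepsilon)$. By (13), at most $C\|\xi(0)\|^2$ integers $j\ge0$ have $D(j)\ge\delta$. This gives the upper bound.

For sharpness, take $p(0)=0$. The motion stays on a line through the origin, along which $\Phi$ is a primitive of the saturation. Thus $\dot W=-k_2\|v\|^2\ge-k_2R^2$, and the entry time is at least

$$
\Big(\tfrac{k_1}{2}\|q(0)\|^2-\max_{\mathcal B_P(\varepsilon)}W\Big)\Big/(k_2R^2).\qquad∎
$$

**Remark 1.** One may take $\mathcal S=\mathcal V_c$ for arbitrary yaw motion, or $\mathcal S=\mathcal V_\psi$ for constant yaw. In either case, $\alpha$ no longer has to be reduced to accommodate a distant initial state.

**Remark 2.** Suppose that a reference has its accelerations in a compact set $\mathcal A\subset\operatorname{int}\mathcal V_c$. Then $\mathcal S=\bigcap_{a\in\mathcal A}(\mathcal V_c-a)$ is admissible. Apply (11) to the tracking error with this set, and add $\ddot p^{\rm ref}$. The resulting input stays in $\mathcal V_c$, and Proposition 3 gives global tracking.

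### B. Implementation with sampling or actuator lag

Suppose first that $v$ is computed at the times $jh$ and held in between. At constant yaw, this is the same as holding $(T,\phi,\theta)$. For one axis with symmetric saturation, the dichotomy between global stability and periodic motion goes back to [9]. We show that one condition governs all admissible sets.

**Proposition 4.** Let $\mathcal S$ be any admissible set and $k_1,k_2,h>0$. The sampled loop is GAS if and only if

$$
k_1h\le k_2<2/h. \tag{15}
$$

For (6) with $P=P_\alpha$ and $\gamma\ge1$, this condition is $\gamma\alpha h<2$.

*Proof.* Put $a=k_1h^2$, $c=k_2h-a/2$, $w_j=-k_1h\,q(jh)$ and $\lambda_j=\lambda(s_j)$. Exact integration gives

$$
w_{j+1}=w_j-av_j,\qquad s_{j+1}=s_j+w_{j+1}-cv_j. \tag{16}
$$

Between samples $\|\xi(t)\|\le C\|\xi(jh)\|$, so it suffices to study (16).

*Sufficiency.* Condition (15) gives $0<a<2$ and $0<c<2$. Let $m_j=\|s_j\times s_{j+1}\|=\|s_j\times w_j\|$. By (16) and convexity of the absolute value,

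$$
m_{j+1}=|1-c\lambda_j|\,m_j\le(1-\nu\lambda_j)m_j,\qquad\nu=1-|1-c|>0.
$$

Hence $\sum_j\lambda_jm_j\le m_0/\nu$. Since also $m_j\le m_{j+1}+2\lambda_jm_j$ and $\lambda_{j+1}\le1$,

$$
\sum_j\lambda_{j+1}m_j\le3m_0/\nu. \tag{17}
$$

Now define

$$
E_j=\Phi(s_j)-\frac a4\|v_j\|^2+\frac1{2a}\|w_j-av_j\|^2.
$$

Its first two terms add up to at least $(1-a/2)\Phi(s_j)$. Thus $E_j$ is a continuous, positive definite and radially unbounded function of $(s_j,w_j)$. The increment of its last term is $-v_{j+1}^\top w_{j+1}+\frac a2\|v_{j+1}\|^2$. Adding (9), we obtain

$$
\begin{aligned}
E_{j+1}-E_j&\le(1-c)v_{j+1}^\top v_j-\frac{2-a}{4}\big(\|v_j\|^2+\|v_{j+1}\|^2\big)+\kappa\lambda_{j+1}m_j\\
&=-\frac{k_2h-a}{4}\|v_{j+1}+v_j\|^2-\frac{2-k_2h}{4}\|v_{j+1}-v_j\|^2+\kappa\lambda_{j+1}m_j.
\end{aligned}
$$

By (15) and (17), $E_j\le E_0+3\kappa m_0/\nu$. This proves stability and boundedness. Summation also gives $v_{j+1}-v_j\to0$.

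For each fixed $n$, it follows that $w_j-w_{j+n}=anv_j+o(1)$. Therefore $\limsup_j\|v_j\|\le2\sup_j\|w_j\|/(an)$. Letting $n\to\infty$ gives $v_j\to0$. Then $s_j\to0$ by (5), and $w_j\to0$ by (16).

*Necessity.* Near the origin, (16) is linear, with characteristic polynomial $z^2-(2-c-a)z+1-c$ on each axis. Its value at $-1$ is $4-2k_2h$. If $k_2h\ge2$, it has a real root at most $-1$, which excludes asymptotic stability.

Suppose instead that $k_2<k_1h$. The continuous odd function $N(e)-N(-e)$ vanishes at some unit vector $e$. With $\bar v=e/N(e)$, we have $N(\pm\bar v)=1$. Consider $p(t)=-\frac12t(nh-t)\bar v$ on $[0,nh]$, for which

$$
s_j=\tfrac12\big[aj(n-j)+k_2h(n-2j)\big]\bar v.
$$

The coefficient is concave in $j$. Since $a>k_2h>0$, it exceeds $1$ at both $j=0$ and $j=n-1$ when $n$ is large. Hence $v_j=\bar v$ for $0\le j<n$, and $p$ solves the sampled loop. As $\xi(nh)=-\xi(0)$, it continues as a nonzero periodic solution.

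Finally, for $P_\alpha$, (15) reads $\alpha h\le2$ and $\gamma\alpha h<2$. The second inequality implies the first when $\gamma\ge1$. ∎

The oscillations seen at high gain in [1] are attributed there to neglected inner dynamics. A simple model of such dynamics is

$$
\dot p=q,\qquad\dot q=f,\qquad\tau\dot f=v-f. \tag{18}
$$

The angular momentum is no longer monotone. We therefore follow all cross products of the state vectors, in the manner of second compound equations [10].

**Proposition 5.** For every admissible set and $\tau>0$, the continuous-time loop (11), (18) is GAS if $k_1\tau<k_2<1/\tau$. The inequality $k_1\tau<k_2$ is also necessary.

*Proof.* Necessity is the Hurwitz condition for $\tau z^3+z^2+k_2z+k_1$.

For sufficiency, use the time $t/\tau$ and the state $(p/\tau^2,q/\tau,f)$. This reduces the problem to $\tau=1$ and $0<k_1<k_2<1$. Put

$$
d=k_2-k_1,\quad X=p\times q,\quad Y=(p+q)\times f,\quad Z=q\times f.
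$$

Then

$$
\dot X+\dot Y=-d\lambda X,\qquad\dot Y=-Y+Z-d\lambda X,\qquad\dot Z=-Z+k_1\lambda X.
$$

Let $F=\|X+Y\|^2/d+\|Y\|^2+\|Z\|^2/k_1$. With $x=\sqrt\lambda\|X\|$, $y=\|Y\|$ and $z=\|Z\|$, and using $\lambda\le1$,

$$
\begin{aligned}
\tfrac12\dot F&\le-x^2-y^2+(1+d)xy+z(x+y)-z^2/k_1\\
&\le-\frac{1-k_2}{2}(x^2+y^2)-\frac1{k_1}\Big(z-\frac{k_1}{2}(x+y)\Big)^2.
\end{aligned}
$$

The last form is negative definite. Hence $\dot F\le-\lambda F/C$, and $\int_0^\infty\lambda\sqrt F\,dt\le C\sqrt{F(0)}$.

The vector $s\times\dot s$ is a fixed linear combination of $X,Y,Z$. By (10), the positive definite and radially unbounded function

$$
E=\Phi(s)+\tfrac{k_1}{2}\|q+f\|^2+\tfrac d2\|f\|^2
$$

therefore satisfies $\dot E\le-d\|f\|^2+C\lambda\sqrt F$. This proves stability, boundedness and $f\in L^2$.

Along a bounded solution, $f$ and $\dot f$ are uniformly continuous. Barbalat's lemma gives first $f\to0$ and then $\dot f\to0$. Hence $v\to0$ and $s\to0$. Finally, $k_2\dot p=-k_1p-s$ gives $p,q\to0$. ∎

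### C. Necessity of a scalar position gain

Inequality (7) also admits matrix gains. Write $B^\top P=[P_{21},P_{22}]$, $K_1=\gamma P_{21}$ and $K_2=\gamma P_{22}$.

**Proposition 6.** Fix $\alpha>0$.

1. There are solutions $P$ of (7), arbitrarily close to $P_\alpha$, for which the loop (2), (6) has an unbounded solution for every $\gamma>0$ and every admissible set, including $\mathcal V_c$.
2. Let $P$ be any solution of (7) with $P_{21}$ nonscalar. There is a convex admissible $\mathcal S\subset\mathcal V_c$ for which the loop has an unbounded solution for every $\gamma>0$.
3. If, in item 2, $P_{21}$ is diagonal with positive diagonal entries, then $\mathcal S$ can be chosen arbitrarily close to $\mathcal V_c$ in Hausdorff distance.

Together with Proposition 3, this gives an exact characterization. Among solutions of (7) with scalar $P_{22}$, the loop is GAS for all convex admissible sets if and only if $P_{21}$ is scalar.

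*Proof of item 1.* For $\alpha'>\alpha$, the matrix $P_{\alpha'}$ satisfies (7) strictly. Let $Jx=e_3\times x$. Add a small positive multiple of $J$ to the $(2,1)$ block of $P_{\alpha'}$, and its transpose to the $(1,2)$ block. The result still solves (7), and can be made arbitrarily close to $P_\alpha$.

Now $K_1=k_1I+\delta J$ and $K_2=k_2I$, with $k_1,k_2,\delta>0$. Horizontal states form an invariant subspace. On it, let $s=-K_1p-k_2q$, $\epsilon=\delta/(2k_1)$ and $H=s^\top(\epsilon I-J)q$. Since $s^\top Jv=0$,

$$
\dot H=\tfrac\delta2\|q\|^2-k_2v^\top(\epsilon I-J)q+\epsilon s^\top v.
$$

By (5), $\dot H\ge1$ outside a compact set. The function $H$ is unbounded above, so we can start where it exceeds its maximum on that set. Then $H(t)\ge H(0)+t$, as in Chetaev's instability argument. ∎

*Proof of items 2 and 3.* We construct expanding spirals of the fully saturated equation without its $K_2$ term, and show that restoring this term does not destroy them.

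*Step 1: a criterion for divergence.* Suppose that $N$ is $C^2$ away from zero and that, for some $\eta>0$,

$$
\zeta''+3\eta\zeta'+2\eta^2\zeta+K_1\zeta/N(\zeta)=0 \tag{19}
$$

has a nowhere vanishing periodic solution $\zeta(\vartheta)$, possibly constant. We claim that the loop has an unbounded solution for every $K_2$.

Put $s=-K_1p-K_2q$ and $w=-K_1q$. These are coordinates, because (7) makes $A-BB^\top P$ Hurwitz and hence $K_1$ invertible. Substitute

$$
t=e^{\eta\vartheta}/\eta,\qquad\delta=e^{-\eta\vartheta},\qquad s=\delta^{-2}Z,\qquad w=\delta^{-1}Y.
$$

Where $N(s)>1$, the loop becomes

$$
Z'=-2\eta Z+Y-\delta\frac{K_2Z}{N(Z)},\qquad Y'=-\eta Y-\frac{K_1Z}{N(Z)},\qquad\delta'=-\eta\delta.
$$

This autonomous system has the periodic solution $(\zeta,\zeta'+2\eta\zeta,0)$, which gives a fixed point of its flow over one period.

We use the strong stable manifold theorem [11]. At any fixed point of a $C^1$ local diffeomorphism, hyperbolic or not, there is a local $C^1$ manifold of points converging to it, tangent to the spectral subspace of the eigenvalues inside the unit circle.

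Here the coordinate functional $\delta$ is a left eigenvector with eigenvalue in $(0,1)$. It vanishes on the complementary spectral subspace, so it cannot vanish identically on the stable one. The manifold therefore contains points with $\delta>0$.

Along the corresponding solutions, $\|Z\|$ stays bounded away from zero while $\delta\to0$. For large $t$ they satisfy $N(s)>1$, so they solve the actual loop, and $\|s\|$ grows like $t^2$. This proves the claim.

If $\zeta$ solves (19) for $P_{21}$, then $\gamma\zeta$ solves it for $\gamma P_{21}$. We may thus take $\gamma=1$.

*Step 2: a closed orbit.* In Steps 2 and 3, suppose that $K_1$ has orthonormal eigenvectors with distinct positive eigenvalues $\mu_1,\mu_2$. Use coordinates $(z_1,z_2)$ on their plane. Let $N_0$ be an admissible gauge that is smooth away from zero, with $\nabla^2(N_0^2)\succ0$ there, and whose restriction to the plane is even in $z_2$. For $0<c<1$, solve

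$$
\ddot z_i=-\mu_i\Lambda z_i,\quad\Lambda=1/N_0(z),\qquad z(0)=(c,0),\quad\dot z(0)=(0,1-c). \tag{20}
$$

We have $r\le\Lambda\|z\|\le R$, so accelerations are bounded independently of $c$. If $y=\pm z_i$ is positive on $(t_-,t_+)$, it is concave there, and

$$
\frac{d}{dt}\frac{\dot y}{y}\le-\mu_i\Lambda,\qquad-\frac1{t_+-t}\le\frac{\dot y}{y}\le\frac1{t-t_-}. \tag{21}
$$

Let $\ell\le\infty$ be the first positive zero of $z_2$. Values at a finite $\ell$ are understood as limits. Call $c$ of *type I* if $\dot z_1$ vanishes in $(0,\ell)$. Call it of *type II* if $\ell<\infty$ and $\dot z_1<0$ on $(0,\ell]$.

If $c$ is not of type I, then $\dot z_1<0$ on $(0,\ell)$, and $\ell$ is finite. Otherwise $z_2$ would be positive and concave for all $t>0$, hence nondecreasing. Also, $z_1$ would eventually be negative, convex and decreasing. Then $\|z\|=O(t)$ and $\int^\infty\Lambda z_2=\infty$, which forces $\dot z_2<0$.

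Both types are open conditions on $c$. For type I, $z_1<0$ at the first positive zero of $\dot z_1$, so this zero is transversal. For type II, both $\dot z_1(\ell)$ and $\dot z_2(\ell)$ are negative. Continuous dependence up to a time just before $\ell$, followed by the acceleration bound, shows that nearby solutions are also of type II.

*Values of $c$ near $1$ are of type II.* Otherwise, along a sequence $c\to1$, the function $\dot z_1$ has a first positive zero $t_1\le\ell$, and $z_1(t_0)=0$ for some $t_0<t_1$. On a fixed initial interval, $z_1\ge1/2$ and $\|z\|\le2$, so $\ddot z_1\le-\mu_1r/4$. By concavity and the acceleration bound, $t_0$ and $|\dot z_1(t_0)|$ lie between positive constants, and $t_1-t_0$ is bounded below.

Thus $z_2>0$ on $(t_0-2\delta,t_0+2\delta)$ for a fixed $\delta>0$. By (21),

$$
\mu_2\int_{t_0-\delta}^{t_0+\delta}\Lambda\,dt\le2/\delta.
$$

But $\|z\|\le C(|t-t_0|+1-c)$ on this interval, so the integral diverges as $c\to1$. This is a contradiction.

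*Values of $c$ near $0$ are of type I.* Otherwise, along a sequence $c\to0$, we have $\dot z_1<0$ on $(0,\ell)$. Fix $\delta>0$ such that $t/2\le z_2\le t$ on $[0,2\delta]$.

If $z_1>0$ on $[0,\delta)$, then (21) and $\dot z_1(0)=0$ give $\mu_1\int_0^{\delta/2}\Lambda\le2/\delta$. This contradicts $\|z\|\le c+t$ for small $c$. So $z_1(t_0)=0$ for some $t_0<\delta$, and

$$
\max_{[0,\ell]}|\dot z_1|=|\dot z_1(t_0)|\le\mu_1R\int_0^\delta\min\{1,2c/t\}\,dt\longrightarrow0.
$$

The times $\ell$ stay bounded. Indeed, fix $L>2\delta$. If $\ell>2L$ and $c$ is small, concavity gives $z_2\ge\delta/2\ge|z_1|$ on $[2\delta,L]$. There $\ddot z_2\le-\mu_2r/2$, which makes $z_2(L)<0$ if $L$ was chosen large.

Now apply (21) to $y=-z_1$, using $\dot y(\ell)\ge0$:

$$
\mu_1\int_{\ell-\delta/2}^{\ell}\Lambda\,dt\le2/\delta.
$$

Since $\|z\|\le C(\ell-t)+o(1)$ on this interval, we again have a contradiction.

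The two types are disjoint, open and nonempty, so some $c\in(0,1)$ has neither type. For this value, $\dot z_1(\ell)=z_2(\ell)=0$ and $z_1(\ell)<0$. Extending $z_1$ evenly and $z_2$ oddly gives a nowhere vanishing $2\ell$-periodic solution of (20). Each component has exactly two zeros per period.

The quantity $\omega=z_1\dot z_2-z_2\dot z_1$ is positive at $0$, at the zero $t_0$ of $z_1$, and at $\ell$. Its derivative $(\mu_1-\mu_2)\Lambda z_1z_2$ has constant sign on each of $(0,t_0)$ and $(t_0,\ell)$. Thus $\omega>0$ throughout, and the polar angle of $z$ increases by $2\pi$ per period.

*Step 3: from the orbit to a spiral.* Keep this orbit and its coefficient $\Lambda$ fixed. Let $\mathcal L_iy=y''+\mu_i\Lambda y$ act on $2\ell$-periodic functions. By the periodic oscillation theorem [12, Ch. 8, Thm. 3.1], exactly two eigenvalues of $-y''=\mu\Lambda y$, counted with multiplicity, have eigenfunctions with two zeros per period. They are $\mu_1\ne\mu_2$, so $\ker\mathcal L_i=\mathbb Rz_i$.

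For small $\eta$, we seek real $b_1,b_2$ and periodic $C^2$ functions $\zeta_i=z_i+y_i$, with $y_i\perp z_i$ in $L^2$, such that

$$
\zeta_i''+3\eta\zeta_i'+2\eta^2\zeta_i+\mu_i\Lambda_\eta\zeta_i=0,\qquad\Lambda_\eta=\Lambda+b_1z_1^2+b_2z_2^2.
$$

At $\eta=0$ and $(y,b)=0$, the derivative with respect to the unknowns is

$$
(y,b)\longmapsto\big(\mathcal L_iy_i+\mu_i(b_1z_1^2+b_2z_2^2)z_i\big)_{i=1,2}.
$$

By the Fredholm alternative, $\mathcal L_i$ maps the periodic $C^2$ functions orthogonal to $z_i$ bijectively onto the continuous ones orthogonal to $z_i$. Pairing with $z_i$ leaves the matrix $\big(\mu_i\int z_i^2z_j^2\big)_{ij}$. It is invertible because $z_1^2$ and $z_2^2$ are linearly independent. The implicit function theorem therefore gives solutions with $\zeta\to z$ and $\Lambda_\eta\to\Lambda$ in $C^2$ as $\eta\to0$.

For small $\eta>0$, the map $\zeta/\|\zeta\|$ is still a diffeomorphism of circles. Define $\varphi$ on the unit circle by

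$$
\varphi(\zeta/\|\zeta\|)=1/(\Lambda_\eta N_0(\zeta)).
$$

Then $\varphi\to1$ in $C^2$. Extend $\varphi-1$ to the unit sphere with a fixed cutoff, and put $N(v)=\varphi(v/\|v\|)N_0(v)$. For small $\eta$, the Hessian of $N^2$ remains positive definite away from zero. Hence $\{N\le1\}$ is convex, and it tends to $\{N_0\le1\}$ as $\eta\to0$. Since $N(\zeta)=1/\Lambda_\eta$, equation (19) holds.

To obtain item 3, let $z_1$ be the vertical coordinate and $z_2$ a horizontal coordinate with a different gain. Choose $N_0$ as the gauge of a smooth, positively curved body of revolution inside $\operatorname{int}\mathcal V_c$ and close to $\mathcal V_c$. Such a body is obtained by radially mollifying the gauge of $\mathcal V_c$, adding a small positive multiple of $\|v\|^2$, and taking a sublevel set just below $1$. Step 1 now proves item 3.

*Step 4: general position gains.* A linear change of coordinates $G$ replaces $K_i$ by $GK_iG^{-1}$ and $\mathcal S$ by $G\mathcal S$. Dilating $\mathcal S$ dilates the solutions. For item 2, we may therefore work in any basis and shrink the resulting set into $\mathcal V_c$. Since $K_1$ is invertible and nonscalar, one of three cases applies.

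*(a) Two distinct positive eigenvalues.* Choose a basis containing their eigenvectors, and apply Steps 2 and 3 with $N_0=\|\cdot\|$.

*(b) An eigenvalue $\mu\notin[0,\infty)$.* Choose coordinates in which $K_1$ acts as multiplication by $\mu$ on an invariant copy of $\mathbb R$ or $\mathbb C$, and take $N=\|\cdot\|$. The function $\zeta=\varrho e^{i\Omega\vartheta}$ solves (19) with $\eta=1$ if

$$
\varrho(1+i\Omega)(2+i\Omega)=-\mu,\qquad\varrho>0.
$$

This equation is solvable because the argument of the product ranges over $(-\pi,\pi)$. For negative real $\mu$, one takes $\Omega=0$.

*(c) A nontrivial Jordan block with eigenvalue $\mu>0$.* On an invariant plane, arrange that $K_1=\mu\left[\begin{smallmatrix}1&\epsilon\\0&1\end{smallmatrix}\right]$ with $\epsilon>0$ arbitrarily small. By the scaling at the end of Step 1, we may take $\mu=1$. Let $N=\|\cdot\|$ and consider $\ddot s=-K_1s/\|s\|$. This equation is invariant under $s(t)\mapsto\beta^2s(t/\beta)$, which multiplies $\omega=s_1\dot s_2-s_2\dot s_1$ by $\beta^3$.

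Near the unit circular orbit, start on the positive $s_1$-axis with $\omega=1$, follow one turn, and rescale to restore $\omega=1$. This defines a planar map depending smoothly on $\epsilon$. At $\epsilon=0$, it is the time-$2\pi$ map of Binet's equation $u''+u=u^{-2}$ for $u=1/\|s\|$. Its fixed point $(u,u')=(1,0)$ has multipliers $e^{\pm2\pi i\sqrt3}\ne1$, so it persists for small $\epsilon$.

We obtain a solution with $s(t+\ell)=\beta^2s(t/\beta)$ for some $\ell,\beta>0$. Since $\dot\omega=\epsilon s_2^2/\|s\|$, we have $\beta>1$. Shifting time by $\ell/(\beta-1)$ gives $s(\beta t)=\beta^2s(t)$. Then $\zeta(\vartheta)=e^{-2\vartheta}s(e^\vartheta)$ is periodic, never vanishes, and solves (19) with $\eta=1$.

In each case, Step 1 completes the proof. ∎

## IV. Application to the reported experimental tuning

The experiments in [1] use $P=P_{1.25}$ and $h=0.075$ s. We take the limits tabulated there, $T_{\max}=1.45g$ and $\phi_{\max}=\theta_{\max}=10^\circ$, for which $\mathcal V_c$ has $r^2=2.9019$. The entries below are evaluations of the formulas above. No new flights or simulations were performed.

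| Quantity | Guarantee in [1] | Present guarantee |
|---|---|---|
| Initial distance from the target, at rest | at most $\sqrt2\,r/\alpha^2\approx1.54$ m | unrestricted |
| Largest usable level acceleration | $1.73$ m/s² on $\mathcal V_c$ | $2.47$ m/s² on $\mathcal V_\psi$, at constant yaw |
| Sampling period, $\gamma=5$ | not analyzed | GAS exactly when $h<0.32$ s |
| Gain $\gamma\ge1$, $h=0.075$ s | not analyzed | GAS exactly when $\gamma<64/3$ |
| Lag without sampling, $\gamma=5$ | not analyzed | GAS if $\tau<0.16$ s |

The reported gains $\gamma=4.5$ and $\gamma=5$ therefore stabilize the sampled translational model at any setpoint from every initial state.

## V. Conclusion

With positive scalar gains, the saturated controller of [1] globally stabilizes the translational model on every admissible constraint set. The proof adds the norm of the angular momentum to the classical energy function. The same idea gives the exact sampling limit and a lag margin. A nonscalar position gain rules out such a guarantee over all convex sets.

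Two cases remain open: a scalar position gain combined with a nonscalar velocity gain, and unequal diagonal position gains on $\mathcal V_c$ itself. Full attitude dynamics, persistent disturbances, and simultaneous sampling and lag are not covered here.

## References

[1] H.-T. Do, F. Blanchini and I. Prodan, "A flatness-based saturated controller design for a quadcopter with experimental validation," arXiv:2303.18021, 2023.

[2] P. J. Campo and M. Morari, "Robust control of processes subject to saturation nonlinearities," *Computers & Chemical Engineering*, vol. 14, 1990.

[3] H.-T. Do, F. Blanchini, S. Miani and I. Prodan, "LP-generated control Lyapunov functions with application to multicopter control," *IEEE Trans. Control Systems Technology*, 2024.

[4] H.-T. Do and I. Prodan, "Explicit flatness-based MPC design for indoor nano-quadcopter position tracking," *Int. J. Control*, 2024.

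[5] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, 1992.

[6] L. Martins, C. Cardeira and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

[7] Q. Yang, M. Wang and A. Tayebi, "MPC-based trajectory tracking for a quadrotor UAV with uniform semi-global asymptotic stability guarantees," arXiv:2603.27576, 2026.

[8] F. Tyan and D. S. Bernstein, "Global stabilization of systems containing a double integrator using a saturated linear controller," *Int. J. Robust and Nonlinear Control*, vol. 9, pp. 1143–1156, 1999.

[9] T. Yang, A. A. Stoorvogel and A. Saberi, "Dynamic behavior of the discrete-time double integrator with saturated locally stabilizing linear state feedback laws," *Int. J. Robust and Nonlinear Control*, vol. 23, 2013.

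[10] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, 1990.

[11] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

[12] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.
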